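# Knapsack problems with smooth *S*-curve return functions: halving the exponent of accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the division of a budget among $N$ activities whose returns follow *S*-curves, when investments are continuous and have no individual caps. We assume bounded *steepness*, a scale-free bound on the first two derivatives that is satisfied by logistic and ADBUDG curves with bounded shape parameters. The problem remains NP-hard, but we show that a randomized algorithm finds a feasible allocation within a factor $1-\varepsilon$ of the optimum in time $\tilde O(\min\{N^{3/2}/\sqrt\varepsilon,\ N/\sqrt\varepsilon+1/\varepsilon\})$. If the curves can only be accessed by evaluation, $\Omega(N/\sqrt\varepsilon)$ evaluations are necessary. In that model the exponent $1/2$ is therefore optimal, and the whole bound is optimal up to logarithms when $N\ge1/\sqrt\varepsilon$. For any fixed number $d$ of linear constraints defining a bounded region, we give a deterministic, exactly feasible scheme with running time $\tilde O(N^{4d+1}\varepsilon^{-d/2})$. An exponent below $d/2$, even for multiples of one logistic curve, would solve subset sum with $n$ integers and target $T$ in time $\mathrm{poly}(n)\,T^{1-\delta}$ for some $\delta>0$.

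*Keywords:* Non-linear programming; Global optimization; Dynamic programming; Approximation schemes; Marketing

## 1. Introduction and motivation

The response to advertising or sales effort is often convex at low levels of spending and concave at high levels. Ağralı and Geunes [3] studied the allocation of a budget among activities with such *S*-curve returns. They proved that the problem is NP-hard, and gave a fully polynomial time approximation scheme (FPTAS) for integer investments. They left two directions open: the logistic curves used in marketing, and algorithms for real-valued investments.

Their hardness proof uses curves that are nearly step functions. An activity with such a curve behaves like an indivisible item, so the general problem is at least as hard to approximate as the 0–1 knapsack problem. A logistic curve is different, because an investment can be raised or lowered slightly at a predictable marginal return. We ask how much easier this makes global optimization.

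At a smooth optimum, shifting an amount $h$ between active investments costs only about $h^2$. This suggests that the budget need only be tracked to precision $\sqrt\varepsilon$. Restricting the investments to such a grid does not work. Many of them may be smaller than one grid step, and with several constraints there may be no common grid. We round the *state* of a dynamic program instead, without bias, and let other investments absorb the error. The first-order loss vanishes on average if the absorbing investments were fixed independently of the rounding.

We measure smoothness by a steepness parameter $\sigma$, defined in Section 3. It does not depend on the size or profitability of an activity. For continuous investments without individual caps, our results are as follows.

| Setting | Operations for relative error $\varepsilon$ | Result |
|---|---|---|
| One budget | $\tilde O(\sigma N^{3/2}/\sqrt\varepsilon)$, randomized | Theorem 3 |
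| One budget, *S*-shape not required | $\tilde O(\sigma N/\sqrt\varepsilon+\sigma^2/\varepsilon)$, randomized | Theorem 4 |
| Fixed number $d$ of linear constraints, bounded region | $\tilde O(N^{4d+1}(\sigma/\sqrt\varepsilon)^d)$, deterministic | Theorem 5 |

Theorem 1 shows that $\Omega(N/\sqrt\varepsilon)$ evaluations are necessary already for $\sigma=3$. Theorem 2 shows that lowering the exponent $d/2$ would polynomially improve the dependence on the target in Bellman's subset sum algorithm.

Section 2 reviews related work. Section 3 states the model and proves the lower bounds. Section 4 treats one budget, Section 5 treats several constraints, and Section 6 concludes.

## 2. Literature review

Ginsberg [13] described optimal allocations for convex–concave production functions. Lodish [17] allocated sales effort using concave envelopes, and Little [16] introduced the ADBUDG response curve. Since the work of Ağralı and Geunes [3], Srivastava and Bullo [22] have given constant-factor algorithms for sigmoid utilities, and Fravel et al. [11] have analyzed identical antisymmetric curves. Udell and Boyd [23] maximize a sum of sigmoids under linear constraints by branch and bound, which can take time exponential in $N$.

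For arbitrary monotone returns, the merging procedure of Chan [7] gives running time $\tilde O(N/\varepsilon^2)$. For the 0–1 problem, Chen et al. [8] and Mao [19] obtained $\tilde O(N+\varepsilon^{-2})$. Alman and Vassilevska Williams [4] recently showed that $(\min,+)$-convolution takes truly subquadratic time, and Zhou [25] records the exponent $1.834$. Chen et al. [9] transfer any such exponent to the 0–1 problem. Their method gives essentially exponent $3/2$ when the budget may be slightly exceeded.

With two budgets, the 0–1 problem has no FPTAS unless P = NP [18]. This carries over to *S*-curves of unbounded steepness. With bounded steepness and non-negative constraint coefficients, the standard discretization uses about $(\sigma N/\varepsilon)^d$ states. For polynomial problems of bounded treewidth, Bienstock and Muñoz [6] give approximations that allow small constraint violations. Vavasis [24] exploits second-order errors in indefinite quadratic programming, with an exponent that grows with the number of non-convex directions, and treats quadratic knapsack problems separately.

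We borrow several ideas. Reading interpolation as a random transition is standard in numerical control [15]. Approximating a convex function with $O(\varepsilon^{-1/2})$ pieces is classical [21], and pruning maxima of parabolas is the basis of max-plus methods [12]. Matrix searching [2] has been used for knapsack problems in [7], random partitions in [10], and sparsification into convex pieces in [19]. The maximum-volume bases in Section 5 are the barycentric spanners of [5].

Our contribution is to show that second-order accuracy survives exact constraints and activities of arbitrarily different sizes. For one budget, we also show how to attain it in time nearly linear in $N$. To our knowledge, no earlier scheme for logistic returns is polynomial in $N$ and sublinear in $1/\varepsilon$.

## 3. Problem description, formulation, and solution properties

Instrument $i\in\{1,\dots,N\}$ returns $\mu_i(a_i)$ on an investment $a_i$. We consider the following two problems.

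**[KPS]** Maximize $\sum_i\mu_i(a_i)$ subject to $\sum_i a_i\le A$ and $a\ge0$.

**[KPS$_d$]** Maximize $\sum_i\mu_i(a_i)$ subject to $\sum_i a_iv_i=b$ and $a\ge0$.

In [KPS$_d$], the vectors $v_i,b\in\mathbb R^d$ may have entries of either sign, and the feasible region is non-empty and bounded. Inequalities are modeled by slack instruments with zero return. We write $z^*$ for the optimal value, and call a feasible solution *$\varepsilon$-optimal* if its value is at least $(1-\varepsilon)z^*$.

Each return function $\mu:[0,\infty)\to[0,\infty)$ is continuous and non-decreasing. On $(0,\infty)$ it has a continuous first derivative and a piecewise continuous second derivative. It is an *S-curve* if it is convex on $[0,\beta]$ and concave on $[\beta,\infty)$ for some $\beta\in[0,\infty]$. It has *steepness at most* $\sigma\ge1$ if
$$a\mu'(a)\le\sigma\mu(a),\qquad a^2|\mu''(a)|\le\sigma^2\mu(a)\qquad(a>0).\tag{1}$$

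Condition (1) is unchanged by rescaling either axis, so in [KPS] we take $A=1$. Let $L(x)=1/(1+e^{-x})$. The Appendix shows that the logistic curve $L(ka-\eta)-L(-\eta)$, with $k>0$ and $\eta\ge0$, has steepness at most $2(\eta+1)$. The ADBUDG curve $a^q/(k+a^q)$, with $q\ge1$, has steepness at most $q$.

The net-return objective of [3] can be modeled by adding a linear instrument for unspent money. The error is then measured relative to the optimal net return plus $A$.

Our algorithms are given $\sigma$ and the points $\beta_i$. We count real arithmetic operations, comparisons, random draws and *evaluations*, where an evaluation returns $\mu_i(a)$ and $\mu_i'(a)$. The notation $\tilde O$ hides powers of $\log(2N\sigma/\varepsilon)$ and factors depending only on $d$. Our randomized algorithms always return a feasible solution, which is $\varepsilon$-optimal with probability at least $2/3$.

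**Lemma 1.** *Let $\mu$ have steepness at most $\sigma$, and let $a>0$.*

*(a) For $0\le t\le1$ we have $\mu((1-t)a)\ge(1-\sigma t)\mu(a)$ and $\mu((1+t)a)\le e^{\sigma t}\mu(a)$.*

*(b) For all $t\ge-1$ we have $\mu((1+t)a)\ge\mu(a)+ta\mu'(a)-6\sigma^2t^2\mu(a)$.*

*(c) Let $h\le1/\sigma$. If $\nu$ interpolates $\mu$ linearly between positive breakpoints whose successive ratios are at most $1+h$, then $|\nu-\mu|\le\sigma^2h^2\mu$.*

**Proof.** By (1), $\mu(a)/a^\sigma$ is non-increasing, which gives (a).

If $\sigma|t|\le1/2$, then $|\mu''|\le4\sigma^2\mu(a)/a^2$ between $a$ and $(1+t)a$, and (b) follows from Taylor's formula. If $x=\sigma|t|>1/2$, the right side of (b) is at most $(1+x-6x^2)\mu(a)\le0$.

On a piece with left end $a$, the interpolation error is at most $(ha)^2\max|\mu''|/8\le e\sigma^2h^2\mu(a)/8$. This gives (c). $\square$

The interpolant of an *S*-curve is convex–concave if we make $\beta$ a breakpoint whenever it lies in the range, and we always do so. We mostly use (b) in the following form. If $a'\ge0$ is random, $\mathbb Ea'=a$ and $|a'-a|\le ha$, then
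$$\mathbb E\mu(a')\ge(1-6\sigma^2h^2)\mu(a).\tag{2}$$

We next establish two limits on what smoothness can achieve.

**Theorem 1.** *Let $N\ge2$ and $\varepsilon\le10^{-4}$. Consider a randomized algorithm that accesses the curves only by evaluation and finds, with probability at least $2/3$, an $\varepsilon$-optimal solution of [KPS] for S-curves of steepness at most 3. It makes $\Omega(N/\sqrt\varepsilon)$ evaluations in the worst case.*

**Proof.** Let $\mu_1(a)=2a-a^2$ on $[0,1]$ and $\mu_1(a)=1$ afterwards. Let $\mu_i(a)=a^2$ for $i\ge2$. If instruments $2,\dots,N$ receive $s$ in total, the return is at most $s^2+\mu_1(1-s)=1$.

Put $\ell=6\sqrt\varepsilon$, and fix $\lfloor1/(2\ell)\rfloor$ disjoint open intervals of length $\ell$ in $[1/2,1]$. Choose one interval and one instrument $i\ge2$ uniformly at random. There are $M=(N-1)\lfloor1/(2\ell)\rfloor$ choices. Add to $\mu_i$ a bump supported on the chosen interval, with second derivative $+1,-1,-1,+1$ on its four quarters. The new curve is convex and increasing, and all curves have steepness at most 3.

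The bump has height $\ell^2/16$, so $z^*=1+9\varepsilon/4$. Every $\varepsilon$-optimal solution has value above 1, and must therefore place $a_i$ in the chosen interval. A feasible solution does this for at most one of the $M$ choices. Until an evaluation hits the bump, all answers agree with the unmodified instance. Thus $q$ evaluations succeed with probability at most $(q+1)/M$. $\square$

The second limit concerns explicitly given logistic curves. Let $\varphi(a)=L(a-2)-L(-2)$, which has steepness at most 6.

**Theorem 2.** *Fix $d\ge1$ and $\alpha>0$. Consider maximizing $\sum_ir_i\varphi(a_i)$ subject to $\sum_ia_iv_i\le b$ and $a\ge0$, with $d$ constraints, non-negative rational data and $v_i\neq0$. Suppose that $\varepsilon$-optimal solutions can be found in time $\varepsilon^{-\alpha}$ times a polynomial in the input length. Then subset sum with $n$ positive integers and target $T$ can be solved in time $\mathrm{poly}(n,\log T)\,T^{2\alpha/d}$. Moreover, finding an $\varepsilon$-optimal solution is NP-hard when $\varepsilon$ is given in binary.*

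**Proof.** The function $\varphi$ is bounded, vanishes at 0, and has $\varphi''>0$ on $[0,2)$ and $\varphi''<0$ on $(2,\infty)$. Hence $\varphi(a)/a$ has a unique maximizer $a_0>2$. Let $\lambda$ be the maximum, and put $g(a)=\lambda a-\varphi(a)$. Then $g\ge0$ vanishes only at $0$ and $a_0$, with $g'(0)>0$, $g''(a_0)>0$ and $g(a)\to\infty$. So, for a constant $c_0>0$,
$$g(a_0y)\ge c_0\min\{1,\operatorname{dist}(y,\{0,1\})\}^2\qquad(y\ge0).\tag{3}$$

Take a subset sum instance with all integers at most $T$. Put $q=\lfloor T^{1/d}\rfloor+1$, and let $v_i$ be the vector of the $d$ base-$q$ digits of the $i$th integer. A subset sums to $T$ exactly when the sum $t$ of its digit vectors satisfies $\sum_{k=0}^{d-1}t_kq^k=T$. Each $t_k$ lies in $[0,nq)$ and is determined modulo $q$ by the earlier entries. There are therefore at most $n^d$ candidates for $t$, and we try each.

Put $r_i=\|v_i\|_1\ge1$ and $S=ndq$, so that $S$ bounds both $\sum_ir_i$ and $\|t\|_1$. Let $\varepsilon=\gamma/S^2$ for a small constant $\gamma$. Let $b=\tilde at$, where $\tilde a\in[a_0,(1+\varepsilon)a_0]$ is a rational number found by bisection. A feasible solution with slack vector $u$ has value
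$$\lambda\|b\|_1-\lambda\|u\|_1-\sum_ir_ig(a_i).$$

If $t$ is the sum of a subset of the $v_i$, then $z^*\ge\lambda a_0\|t\|_1$. An $\varepsilon$-optimal solution then satisfies
$$\lambda\|u\|_1+\sum_ir_ig(a_i)\le2\lambda a_0\gamma/S.$$
Round each $a_i/a_0$ to the nearest $y_i\in\{0,1\}$, and let $\delta_i$ be the distance moved. For small $\gamma$, (3) gives $\delta_i<1$ and $\sum_ir_i\delta_i^2=O(\gamma/S)$. By Cauchy–Schwarz, $\sum_ir_i\delta_i=O(\sqrt\gamma)$. Therefore
$$\Big\|\sum_iy_iv_i-t\Big\|_1\le\sum_ir_i\delta_i+\|u\|_1/a_0+\varepsilon S<1.$$
The left side is an integer, so $y$ solves the subset sum instance. Both claims follow from $1/\varepsilon=O(n^2T^{2/d})$. $\square$

We know of no subset sum algorithm with running time $\mathrm{poly}(n)\,T^{1-\delta}$. Abboud et al. [1] excluded one under the Strong Exponential Time Hypothesis. In view of the recently announced refutations of the Exponential Time Hypothesis (see [20]), we do not assume that hypothesis, and we claim only the reduction.

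Our algorithms use the *S*-shape only through the following lemma.

**Lemma 2.** *Let $g$ and $\nu$ be continuous piecewise linear functions on closed bounded intervals, each with at most $m$ pieces, and let $\nu$ be convex–concave. For $m$ given values of $t$, we can find $\max_a\{\nu(a)+g(t+a)\}$ and a maximizer in $O(m\log^2m)$ operations in total.*

**Proof.** We treat the convex and concave parts of $\nu$ separately, so assume that $\nu$ has one of these shapes on its domain $I$. For a piece $P$ of $g$, let $H(t,P)$ be the maximum of $\nu(s-t)+g(s)$ over $s\in P\cap(t+I)$. It is found in $O(\log m)$ operations, from the endpoints in the convex case and by binary search in the concave case.

For each $t$, at most two pieces meet $t+I$ without lying inside it, and we check these directly. The pieces inside $t+I$ are consecutive, and we split them into $O(\log m)$ dyadic ranges of indices. For each dyadic range, form the matrix $H(t,P)$ whose rows are the values of $t$ that use this range.

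If $\nu$ is concave, $t<t'$ and $s\le s'$, then
$$\nu(s-t)+\nu(s'-t')\ge\nu(s'-t)+\nu(s-t').$$
Let $P$ precede $P'$. Applying this inequality to the maximizers of $H(t',P)$ and $H(t,P')$ gives
$$H(t,P)+H(t',P')\ge H(t,P')+H(t',P).$$
If $\nu$ is convex, the reverse inequality follows from the maximizers of $H(t,P)$ and $H(t',P')$. For a matrix satisfying either inequality throughout, the algorithm of Aggarwal et al. [2] finds all row maxima with work linear in the number of rows plus columns, counting each entry inspected as one step. Our matrices have $O(m\log m)$ rows and columns in total. $\square$

## 4. KPS with a single budget

### 4.1. An interpolated dynamic program

The first algorithm is Bellman's recursion with linear interpolation, on a grid that becomes finer towards *both* ends of the budget range. Future investments absorb the rounding errors when we show that the computed value is large. Past investments absorb them when we construct a solution.

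**Theorem 3.** *For S-curves of steepness at most $\sigma$, a randomized algorithm finds an $\varepsilon$-optimal solution of [KPS] in $\tilde O(\sigma N^{3/2}/\sqrt\varepsilon)$ operations.*

**Proof.** Assume $\varepsilon\le1/2$. Reserve $\omega=\varepsilon/(\sigma N)$ for each instrument, which leaves $B=1-N\omega$. Put $h=\sqrt{\varepsilon/N}/\sigma$. The grid consists of the points $\omega(1+h)^k-\omega$ in $[0,B/2]$, the point $B/2$, and their reflections about $B/2$. It has $\tilde O(1/h)$ points, and a cell containing $s$ has length at most $h(\omega+\min\{s,B-s\})$.

Let $\nu_i(y)$ interpolate $\mu_i(\omega+y)$ on $[0,B]$ as in Lemma 1(c). Since $\mu_i(1)\le z^*$, its error is at most $\varepsilon z^*/N$. Set $F_N=0$. At grid points $t$, which represent the amount already spent, define
$$F_{i-1}(t)=\max_{0\le y\le B-t}\{\nu_i(y)+F_i(t+y)\},\tag{4}$$
and interpolate linearly between them. Thus $F_i(s)=\mathbb EF_i([s])$, where $[s]$ is the unbiased random rounding of $s$ to the ends of its cell. By Lemma 2, the recursion takes $\tilde O(N/h)$ operations.

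*Rescaling.* For a vector $y\ge0$ indexed by some of the instruments, let $R(y)=\sum_j\mu_j(\omega+y_j)$. Suppose that $\sum_jy_j\le s\le B$ and $s>0$. Let $s'\ge0$ be random, with mean $s$ and $|s'-s|\le h(\omega+s)$. Multiplying $y$ by $s'/s$ changes $y_j$ without bias, by at most
$$hy_j(\omega+s)/s\le h(\omega+y_j).$$
Since $R(y)\le z^*$, (2) gives
$$\mathbb ER(ys'/s)\ge R(y)-6\varepsilon z^*/N.\tag{5}$$

*The computed value is large.* We claim that
$$F_i(t)\ge R(y)-7(N-i)\varepsilon z^*/N$$
for every $t\in[0,B]$ and every $y=(y_{i+1},\dots,y_N)\ge0$ with sum at most $B-t$. This holds for $i=N$. In passing from $i$ to $i-1$ at a grid point, we use $y_i$ in (4) and lose at most $\varepsilon z^*/N$. At any other point, we round $t$ and apply (5) with $s=B-t$ and $s'=B-[t]$. This proves the claim.

Take $y$ to be $B$ times an optimal solution. Lemma 1(a) gives $R(y)\ge(1-\varepsilon)z^*$, so $F_0(0)\ge(1-8\varepsilon)z^*$.

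*The computed value is nearly attained.* Start at $t=0$. At stage $i$, let $y_i$ be the maximizer in (4), put $s=t+y_i$, and move to $t=[s]$. If $s>0$, multiply $y_1,\dots,y_i$ by $t/s$. These investments then sum to $t\le B$.

By (4) and (5), the quantity $R(y_1,\dots,y_i)+F_i(t)$ falls by at most $7\varepsilon z^*/N$ per stage in expectation. The final allocation $a_j=\omega+y_j$ is therefore feasible and has expected value at least $(1-15\varepsilon)z^*$. The multiplications can be postponed to the end and done in $O(N)$ operations. Replacing $\varepsilon$ by $\varepsilon/45$ and applying Markov's inequality to the loss completes the proof. $\square$

### 4.2. An algorithm with nearly linear dependence on $N$

The extra factor $\sqrt N$ in Theorem 3 comes from $N$ successive roundings. We now combine the instruments on a random binary tree. At each node we pair only those partial solutions that have a common marginal price, which is a discrete form of the optimality condition in [3, Theorem 2].

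**Theorem 4.** *For return functions of steepness at most $\sigma$, not necessarily S-shaped, a randomized algorithm finds an $\varepsilon$-optimal solution of [KPS] in $\tilde O(\sigma N/\sqrt\varepsilon+\sigma^2/\varepsilon)$ operations.*

Add instruments with zero return until $N\ge4$ is a power of two. We have $\max_i\mu_i(1)\le z^*\le N\max_i\mu_i(1)$, and the case $z^*=0$ is trivial. By trying $O(\log N)$ scalings of the returns, we may assume $1/2\le z^*\le1$. For a sufficiently small constant $\gamma>0$, put
$$K=400\sigma^2,\qquad\tau=\frac{\gamma\varepsilon}{\sigma^2\log N},\qquad\omega=\frac{\tau}{\sigma N}.$$

A *plan* $x$ for a set of instruments gives each of them an investment in $(0,1]$. We store its weight $w(x)=\sum_ix_i$, its return $p(x)=\sum_i\mu_i(x_i)$, and $D(x)=\sum_ix_i\mu_i'(x_i)$. These quantities add when plans for disjoint sets are united, and a union is stored by two pointers. The *score* of $x$ at a center $c$ is
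$$p(x)-K(w(x)-c)^2.$$
The next lemma explains the role of scores.

**Lemma 3.** *Let $S$ be a set of instruments, and let $y$ be a plan for its complement with $1/8\le w(y)\le1$. Put $\lambda=D(y)/w(y)$. For a plan $x$ for $S$, put $\Delta=w(x)+w(y)-1$ and*
$$V_y(x)=p(x)+p(y)-\lambda\Delta-K\Delta^2.$$

*(a) Up to a constant independent of $x$, $V_y(x)$ is the score of $x$ at a fixed center $c\in[-1,1]$.*

*(b) If $|\Delta|\le1/8$, then $x$ together with $(1-\Delta/w(y))y$ spends exactly the budget and has value at least $V_y(x)$.*

*(c) If $V_y(x)\ge0$, then $|\Delta|<1/8$, and hence $w(x)<1$.*

**Proof.** We have $p(y)\le1$, and so $0\le\lambda\le8\sigma$ by (1). Completing the square gives (a), with $c=1-w(y)-\lambda/(2K)$. Summing Lemma 1(b) with $t=-\Delta/w(y)$ gives (b).

For (c), unite groups of investments of $x$ as long as some two groups have total weight at most 1. At most $2w(x)+1$ groups remain, and each returns at most $z^*\le1$. Hence $p(x)\le3+2|\Delta|$. So $V_y(x)\ge0$ implies $400\sigma^2\Delta^2\le4+10\sigma|\Delta|$, which fails when $|\Delta|\ge1/8$. $\square$

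Let $X$ be a finite non-empty set of plans. After adding $Kc^2$, their scores are lines in $c$ with slopes $2Kw(x)$. We compute the upper envelope on $[-2,2]$ and discard the plans that do not contribute a segment to it. Each remaining plan $x$ has maximum score on a closed interval $I_x$.

The horizontal *steps* $I_x\times\{w(x)\}$, joined by vertical segments, form a rising *staircase* in the $(c,w)$-plane. The *offset* of a point is $w-c$, and $J_x=w(x)-I_x$ is the set of offsets along the step of $x$.

**Lemma 4.** *Let the plans in $X$ have weight at most $\rho$, and let $\delta>0$. In $\tilde O(|X|+\sqrt\rho/\delta)$ operations we can find a subset $X'$, called a $\delta$-thinning, with the following properties.*

*(a) $|X'|\le1+2\sqrt\rho/\delta$.*

*(b) At every center in $[-2,2]$, the best score in $X'$ is within $2K\delta^2$ of the best score in $X$.*

*(c) A connected part of the staircase of $X'$ of length at most $\delta$ meets at most four steps.*

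**Proof.** Cut the staircase of $X$ into consecutive arcs whose width times height equals $\delta^2$, allowing a smaller product for the last arc. Their widths sum to 4 and their heights to at most $\rho$. By Cauchy–Schwarz there are at most $1+2\sqrt\rho/\delta$ arcs.

In each arc of positive width, mark a point in the interior of a horizontal part, and keep the plan of that step. This gives (a).

Suppose that $x$ is best at $c$ and that $x'$ is marked at $c'$ on the same arc. Since $x'$ is best at $c'$, its deficit at $c$ is at most $2K(w(x)-w(x'))(c-c')\le2K\delta^2$. This gives (b).

The marked points also lie on the new staircase. A part that meets five steps contains three whole steps, and so contains marks from three different arcs. The outer two marks are separated by a whole arc, whose width plus height is at least $2\delta$. This gives (c). $\square$

We say that two plans from different thinned sets *match* if their offset intervals intersect.

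**Lemma 5.** *Let $X$ and $Y$ be $\delta$-thinnings with weights at most $\rho$ and $\rho'$, respectively. The number of matching pairs is*
$$O\big(|X|+|Y|+(1+\rho/\delta)(1+\rho'/\delta)\big),$$
*and they can be listed within this bound up to a logarithmic factor.*

**Proof.** Divide the offset axis into bands of width $\delta$. Let $\ell_k$ be the vertical length of the staircase of $Y$ whose offset lies in band $k$ or one of its two neighbors. Then $\ell_k\le\rho'$ and $\sum_k\ell_k\le3\rho'$.

The offset falls at unit rate along steps and rises at unit rate along vertical segments. Every level is crossed downwards at most once more than it is crossed upwards. The length of staircase in the three bands is therefore at most $3\delta+2\ell_k$.

Cut the staircase into parts of length $\delta$, the last possibly shorter. A part that meets band $k$ stays in the three bands, so at most $4+2\ell_k/\delta$ parts meet band $k$. By Lemma 4(c), at most $16+8\ell_k/\delta$ intervals $J_y$ meet this band. Similarly, at most $16+8\rho/\delta$ intervals $J_x$ meet any one band.

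When two intervals intersect, the upper end of one lies in the other. Summing over $x$, the number of pairs in which the upper end of $J_x$ lies in $J_y$ is at most
$$16|X|+(16+8\rho/\delta)\sum_k8\ell_k/\delta.$$
The other case is symmetric. A sweep through the sorted endpoints lists the pairs. $\square$

A *table* is a set of $\tilde O(\tau^{-1/2})$ plans of weight at most 1. For a power of two $j\le N$, the *class* of a plan is the least $\rho\in\{1/j,2/j,4/j,\dots,1\}$ with $w\le\rho$. Thus $\rho\le2w+1/j$. The operation $\mathrm{Join}_j$ combines tables for two disjoint sets of instruments in two steps.

1. For each class $\rho$ of the first table and each class $\rho'$ of the second, thin both classes with $\delta^2=\tau j\rho\rho'$. Form the unions of all matching pairs.
2. Discard unions of weight above 1, sort the rest into classes, and thin class $\rho$ with $\delta^2=\tau\rho$.

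The result is a table by Lemma 4(a). In step 1 we have $j\rho,j\rho'\ge1$. Hence $\sqrt\rho/\delta$ and $\sqrt{\rho'}/\delta$ are at most $\tau^{-1/2}$, and so are $\rho/\delta$ and $\rho'/\delta$. Also $\rho\rho'/\delta^2=1/(j\tau)$. By Lemmas 4 and 5, the cost of $\mathrm{Join}_j$ is
$$\tilde O\big(\tau^{-1/2}+1/(j\tau)\big).\tag{6}$$

Step 1 treats pairs of heavy plans coarsely. This is affordable because two heavy parts of a solution rarely meet low in a random tree.

**Algorithm 1.**

1. Place the instruments in uniformly random order at the leaves of a complete binary tree. The table $T_i$ of leaf $i$ is a geometric grid of investments from $\omega/2$ to 1, with ratios at most $1+\sqrt\tau$.
2. Work upwards. If $u$ and $v$ are siblings on a level with $j$ nodes, their parent receives the table $\mathrm{Join}_j(T_u,T_v)$.
3. Work downwards to build tables $U_u$ for the instruments outside each node $u$. The root receives the empty plan. With $u,v,j$ as above, put $U_u=\mathrm{Join}_j(U_{\mathrm{parent}},T_v)$.
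4. For each leaf $i$ and each $x\in U_i$, form a candidate by giving $1-w(x)$ to instrument $i$.
5. Consider all $y$ and $x$ in the tables of the root's first and second child, respectively, with $w(y)\ge1/8$ and $|w(x)+w(y)-1|\le1/8$. If such pairs exist, take one maximizing $V_y(x)$ and form the candidate of Lemma 3(b).
6. Return the best candidate, or the zero allocation if there is none.

**Lemma 6.** *Let $a$ be a positive allocation that spends the whole budget and has value $z\ge1/4$. Let $S$ be a set with $a_i\ge\omega/2$ on $S$, and suppose that the restriction $y$ of $a$ to the complement has weight at least $1/8$. Consider two cases.*

*(A) $S$ is the leaf set of a child of the root, and its order is uniformly random given $S$ and $a$.*

*(B) $S$ omits only instrument $i$, and the order of all leaves is uniformly random given $i$ and $a$.*

*With probability at least $0.9$, the table of that child in case (A), or $U_i$ in case (B), contains a plan $x$ with $V_y(x)\ge z-\varepsilon/8$.*

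**Proof.** We transform the restriction of $a$ to $S$, for which $V_y=z$, into a stored plan. Before each replacement we record a charge that bounds its loss in $V_y$. We stop if the total charge exceeds $\varepsilon/8$.

Until we stop, $V_y\ge0$, so the current plan has weight below 1 by Lemma 3(c). Suppose that one part of it varies while the rest, of weight $W$, stays fixed. By Lemma 3(a), $V_y$ equals a constant plus the score of that part at the center $c-W\in[-2,2]$. Lemma 4(b) therefore applies to every thinning below.

*Leaves.* Round the investments in $S$ to the leaf grid, independently and without bias. By (2), the expected loss of return is at most $6\sigma^2\tau$. Moreover, $\mathbb E\Delta=0$ and $\mathbb E\Delta^2\le\tau\sum_ia_i^2\le\tau$. Some outcome thus loses at most $2K\tau$. Fix such an outcome, independently of the order of the leaves in $S$.

*Case (A).* Reveal the tree on $S$ from the bottom upwards. On a level where the whole tree has $j\ge4$ nodes, the current plan is a union of stored plans, one for each of the $j/2$ nodes in $S$. Their classes satisfy $\sum_u\rho_u\le3$. Given everything revealed below, the sibling pairs form a uniformly random perfect matching. Two given nodes are siblings with probability at most $4/j$, so
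$$\mathbb E\sum_{\text{siblings }\{u,v\}}j\rho_u\rho_v\le18.\tag{7}$$

Process the sibling pairs in turn. First replace the two plans, one after the other, by members of the thinned classes in step 1 of the join. The charge is $4K\tau j\rho_u\rho_v$. Then replace them by the pair $(x_u,x_v)$ from these two thinned classes that maximizes $V_y$. This loses nothing.

Let $W$ be the weight of the rest of the current plan. Then $x_u$ has the best score in its thinned class at $c-W-w(x_v)$, and $x_v$ has the best score in its thinned class at $c-W-w(x_u)$. Both offset intervals therefore contain $W+w(x_u)+w(x_v)-c$. The plans match, so the join forms their union.

After all pairs have been processed, replace each union by a plan retained in step 2 of the join. The classes of the unions sum to at most 3, so the total charge is at most $6K\tau$. By (7), the expected charge for the level is $O(K\tau)$.

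*Case (B).* Reveal the whole tree in the same way. On each level, the node containing $i$ carries no plan. We set aside the plan of its sibling $v$, which remains part of the current plan, and charge $4K\tau j\rho_v+2K\tau$. The sibling is uniform among $j-1$ nodes, so $\mathbb E\,j\rho_v\le6$. The other pairs are handled as before.

After reaching the root, descend towards $i$ and combine the plans that were set aside, following the joins in step 3 of Algorithm 1. The same replacements apply. Since every class is at most 1, the charges already recorded cover their losses.

In both cases the expected total charge is $O(K\tau\log N)=O(\gamma\varepsilon)$. For small $\gamma$, Markov's inequality shows that we stop with probability at most $0.1$. $\square$

**Proof of Theorem 4.** Summing (6) over the tree gives $\tilde O(N/\sqrt\tau+1/\tau)$ operations. Step 4 takes $\tilde O(N/\sqrt\tau)$ operations, and step 5 takes $\tilde O(1/\tau)$.

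Let $a^*$ be an optimal solution that spends the whole budget, and put $a_i=(1-N\omega)a_i^*+\omega$. By Lemma 1(a), the value of $a$ is at least $z^*-\tau\ge z^*-\varepsilon/8$.

If some $a_i\ge1/8$, then Lemmas 6(B) and 3 show that, with probability at least $0.9$, step 4 produces a candidate of value at least $z^*-\varepsilon/4$.

Otherwise, consider the two halves $S_1,S_2$ at the root. The signs indicating the half of each instrument have mean zero and are negatively correlated. The difference between the weights of the halves thus has second moment at most $\sum_ia_i^2\le1/8$. With probability at least $1/2$, both halves have weight at least $1/4$. Condition on such a split.

Apply Lemma 6(A) to $S_1$, followed by Lemma 3. We obtain an allocation $a'$ of value at least $z^*-\varepsilon/4\ge1/4$. On $S_1$ it is a stored plan $y$ of weight at least $1/8$. On $S_2$ it is $a$ multiplied by a factor of at least $1/2$.

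The allocation $a'$ does not depend on the order of $S_2$. We may therefore apply Lemma 6(A) again, to $a'$ and $S_2$. This gives a stored plan $x$ with $V_y(x)\ge z^*-3\varepsilon/8$. By Lemma 3, step 5 produces a candidate of at least this value.

Since $z^*\ge1/2$, the output is $\varepsilon$-optimal with probability at least $0.4$. The best of three independent runs succeeds with probability above $2/3$. $\square$

## 5. KPS with several linear constraints

With several constraints, proportional rescaling can correct an error in only one direction. We use two disjoint bases of instruments instead. The investments in one basis are set at the start of the recursion, and those in the other are set at its end. They take over the roles of the past and future investments in Section 4.1.

**Theorem 5.** *Fix $d$. For S-curves of steepness at most $\sigma$ and a non-empty bounded feasible region, a deterministic algorithm finds an $\varepsilon$-optimal solution of [KPS$_d$] in $\tilde O(N^{4d+1}(\sigma/\sqrt\varepsilon)^d)$ operations. The solution satisfies every constraint exactly.*

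**Proof.** All norms in this proof are maximum norms. Assume $\varepsilon<1/(12d)$. Enumerate the vertices of the feasible region to find the largest feasible value $u_i$ of each $a_i$. Then $\mu_i(u_i)\le z^*$. We remove instruments with $u_i=0$, which contribute a non-negative constant. We may assume that $z^*>0$ and that the region is not a single point. Boundedness implies $v_i\ne0$.

Mix an optimal solution with the average of the $N$ solutions that attain the $u_i$, giving the average weight $\varepsilon/\sigma$. By Lemma 1(a), the result is a feasible $x$ of value at least $(1-\varepsilon)z^*$, with
$$\ell_i:=\varepsilon u_i/(\sigma N)\le x_i\le u_i.$$

*The two bases.* Among the vectors $x_iv_i$, choose a basis of their span with maximum volume, and let $P$ be its index set. Choose $Q$ in the same way among the remaining vectors. It is non-empty, since the region is not a single point. Number the instruments outside $P\cup Q$ as $1,\dots,n$, where $n<N$.

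By Cramer's rule, every $x_iv_i$ has coordinates in $[-1,1]$ in the first basis. For $i\notin P$, the same holds in the second basis.

The algorithm enumerates $P$, $Q$, and numbers $\bar x_j$ of the form $u_j2^{-k}$ with $\bar x_j\le x_j<2\bar x_j$ for $j\in P\cup Q$. There are $\tilde O(N^{2d})$ guesses. It abandons a guess if a step below is undefined or the result is infeasible, and it returns the best remaining result. We need only prove the guarantee for the correct guess.

For $s\in\mathbb R^Q$, put $Cs=\sum_{j\in Q}s_j\bar x_jv_j$. Define $g_1,\dots,g_n$ by $Cg_i=v_i$, and define an affine map $\alpha$ by
$$\sum_{j\in P}\alpha_j(s)v_j+Cs=b.$$
The bounds on the coordinates give
$$\|x_ig_i\|\le2,\qquad|\alpha_j(s)-\alpha_j(s')|\le d\,x_j\|s-s'\|.\tag{8}$$
Let $H(s)=\sum_{j\in P}\mu_j(\alpha_j(s))$.

*The recursion.* Put $h=\sqrt\varepsilon/(32d\sigma N)$ and $\Lambda_0=h\mathbb Z^Q$. For $i\ge1$, choose a coordinate in which $g_i$ has the largest absolute value. Obtain the lattice $\Lambda_i$ from $\Lambda_0$ by replacing the basis vector of that coordinate with $hg_i/\|g_i\|$.

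Let $[s]_i$ be obtained by rounding the coordinates of $s$ in the basis of $\Lambda_i$ to adjacent integers, independently and without bias. This rounding has at most $2^d$ outcomes and moves $s$ by at most $2h$. A run of the recursion involves at most $2N$ roundings, so their total error $e$ always satisfies
$$\|e\|\le4Nh=\frac{\sqrt\varepsilon}{8d\sigma}.\tag{9}$$

Restrict $a_i$ to $[\ell_i,\min\{u_i,2/\|g_i\|\}]$, which contains $x_i$. On this interval, let $\nu_i$ be the interpolant of Lemma 1(c). The interpolation errors sum to at most $N\sigma^2h^2z^*\le\varepsilon z^*/2$.

The state $s$ describes the resources $Cs$ that remain to be spent. Put
$$F_{n+1}(s)=\begin{cases}\sum_{j\in Q}\mu_j(\bar x_js_j),&s\in[1/2,3]^Q,\\[2pt]-\sum_{i=1}^N\mu_i(2u_i),&\text{otherwise.}\end{cases}$$
For $i=n,\dots,1$, define
$$G_i(s)=\max_a\{\nu_i(a)+\mathbb EF_{i+1}([s-ag_i]_i)\}\quad(s\in\Lambda_i),\qquad F_i(s)=\mathbb EG_i([s]_i).\tag{10}$$
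Finally, choose $s_0\in\Lambda_0$ to maximize $H(s_0)+F_1(s_0)$ subject to
$$\|s_0\|\le3N,\qquad\bar x_j/2\le\alpha_j(s_0)\le(1+1/(2\sigma))u_j\quad(j\in P).\tag{11}$$

Each stage moves the state by at most 3, so $F_{i+1}$ is needed only at points of norm at most $3N+3i$. The relevant points of $\Lambda_i$ lie on $O((N/h)^{d-1})$ lines parallel to $g_i$, with $O(N/h)$ points on each. Along such a line, the expectation inside the maximum in (10) is a linear interpolation, so Lemma 2 applies. One guess thus costs $\tilde O(N(N/h)^d)$ operations, which gives the stated total.

*The computed value is large.* Put
$$s^\circ=\sum_{i=1}^nx_ig_i+(x_j/\bar x_j)_{j\in Q}.$$
Then $\|s^\circ\|\le2N$ and $\alpha_j(s^\circ)=x_j$ for $j\in P$. By (8), every outcome of $[s^\circ]_0$ satisfies (11).

Start from $[s^\circ]_0$ and use $a_i=x_i$ at every stage, whatever the roundings are. The final state is $(x_j/\bar x_j)_{j\in Q}+e$ with $\mathbb Ee=0$, and it lies in $[1/2,3]^Q$ by (9). The amounts at which $H$ and $F_{n+1}$ evaluate the curves of $P\cup Q$ are unbiased perturbations of the $x_j$. Their relative size is at most $\sqrt\varepsilon/(8\sigma)$, by (8) and (9). By (2), they cost at most $\varepsilon z^*/2$ in expectation. The recursion does at least as well as this policy, so
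$$H(s_0)+F_1(s_0)\ge(1-2\varepsilon)z^*.\tag{12}$$

*The computed value is nearly attained.* Start from $s_0$ and follow the maximizers in (10). We choose the outcome of each rounding as described below. Let $e$ now denote the sum of the rounding errors so far, and give the instruments in $P$ the investments $\alpha(s_0+e)$. After $k$ investments have been chosen, the state is $s=s_0+e-\sum_{i\le k}a_ig_i$. Hence
$$\sum_{j\in P}\alpha_j(s_0+e)v_j+\sum_{i\le k}a_iv_i+Cs=b.\tag{13}$$

By (8) and (9), $\alpha_j(s_0+e)$ stays within $x_j/(8\sigma)$ of $\alpha_j(s_0)$. By (11), it stays in $[\bar x_j/4,(1+1/\sigma)u_j]$. Lemma 1(a) then gives $H(s_0+e)\le3dz^*$.

One random rounding changes each $\alpha_j$ without bias, by a relative amount of at most $16dh$. By (2), it lowers $H$ in expectation by at most
$$6\sigma^2(16dh)^2\cdot3dz^*=\frac{9d\varepsilon z^*}{2N^2}.$$

Let $\Psi$ be the sum of $H(s_0+e)$, the returns $\nu_i(a_i)$ collected so far, and the value that (10) assigns to the rest of the run. Choosing a maximizer leaves $\Psi$ unchanged. At a rounding, the last term is by definition the average of its values over the outcomes. Some outcome therefore lowers $\Psi$ by at most $9d\varepsilon z^*/(2N^2)$, and we choose the outcome with the largest $\Psi$.

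By (12), at the end we have $\Psi\ge(1-11d\varepsilon)z^*>0$. The second case in the definition of $F_{n+1}$ would give $\Psi\le0$, so the final state lies in $[1/2,3]^Q$. Put $a_j=\bar x_js_j$ for $j\in Q$. All investments are non-negative, and the constraints hold exactly by (13). The value is at least $\Psi-\varepsilon z^*/2\ge(1-12d\varepsilon)z^*$. Replacing $\varepsilon$ by $\varepsilon/(12d)$ completes the proof. $\square$

## 6. Concluding remarks

Bounded steepness does not remove the NP-hardness of budget allocation with *S*-curves, but it reduces the required resolution from $\varepsilon$ to $\sqrt\varepsilon$ for each constraint. For one budget, curves accessed by evaluation, and any fixed $\sigma\ge3$, Theorems 1 and 3 identify $1/2$ as the optimal exponent of $1/\varepsilon$. In the same setting, Theorems 1 and 4 determine the complexity as $\tilde\Theta(N/\sqrt\varepsilon)$ whenever $N\ge1/\sqrt\varepsilon$.

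Some questions remain. For smaller $N$, our upper and lower bounds differ by a factor of at most $\tilde O(\varepsilon^{-1/6})$, and we do not know whether $\tilde O(N/\sqrt\varepsilon)$ operations always suffice. For $d\ge2$, our evidence that $d/2$ is the right exponent is the reduction from subset sum, not an unconditional bound. The factor $N^{4d+1}$ comes partly from enumerating the two bases, and would need to be reduced for practical use. Finally, the methods need continuous investments, and any individual cap must be counted among the $d$ constraints.

## Appendix. Steepness of the standard response curves

*Logistic curves* (see [14] for their use in advertising). By scale invariance, take $\mu(a)=L(a-\eta)-L(-\eta)$ with $\eta\ge0$. Since $L''=L'(1-2L)$, we have $|\mu''|\le\mu'$. It follows that $\mu'(s)\ge e^{s-a}\mu'(a)$ for $s\le a$, and so $\mu(a)\ge(1-e^{-a})\mu'(a)$. Therefore
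$$a\mu'/\mu\le1+a,\qquad a^2|\mu''|/\mu\le a(1+a).$$
This proves (1) with $\sigma=2(\eta+1)$ when $a\le\eta+1$.

Now let $a=\eta+x$ with $x\ge1$. Then $a\le(\eta+1)x$, $\mu'(a)\le e^{-x}$, and $\mu(a)\ge L(1)-1/2>1/5$. Thus
$$a\mu'/\mu\le5(\eta+1)xe^{-x}\le2(\eta+1),\qquad a^2|\mu''|/\mu\le5(\eta+1)^2x^2e^{-x}\le4(\eta+1)^2.$$

*ADBUDG curves.* For $\mu(a)=a^q/(k+a^q)$ with $k>0$ and $q\ge1$,
$$a\mu'=q\mu(1-\mu),\qquad a^2\mu''=q\mu(1-\mu)(q-1-2q\mu).$$
The factor $(1-\mu)(q-1-2q\mu)$ lies in $[-q/2,\,q-1]$, so (1) holds with $\sigma=q$.

In both families, adding a non-negative baseline return preserves (1).
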